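# Mutual Channel Knowledge and the Multiplexing Gain of Coordinated Multicell Beamforming

Claude

*Autonomous unpublished manuscript*

**Abstract—** Distributed zero-forcing needs no exchange of channel state information (CSI), but each base station separates only as many terminals as it has antennas. Coherent zero-forcing pools all antennas, at the price of full exchange. We determine what is possible in between. Consider a fully connected network with single-antenna terminals and non-degenerate fading, where each base station knows the channels of an arbitrary fixed set of base stations. For any data sharing, we derive the exact weighted multiplexing gain of linear precoding with single-user detection. With full data sharing and enough terminals, the sum gain is ω or ω+1, where ω is the largest number of antennas in a group of base stations that *all know each other's channels*. We also solve the case of arbitrary connectivity without CSI exchange. In both cases, if the fading is independent across slots and base stations, nonlinear coding does not enlarge the family of terminal sets whose members can all have multiplexing gain one.

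## I. INTRODUCTION

Base stations that share data can cancel each other's interference over the air. This requires consistent beamforming decisions, which are hard to make when the backhaul gives different base stations different parts of the CSI.

Björnson, Bengtsson, and Ottersten [1] replace fixed clusters by overlapping ones, where base station $j$ controls its interference to a set $\mathcal C_j$ of terminals and serves a subset $\mathcal D_j$. Their distributed strategy (see also [2], [3]) exchanges no CSI and is designed for $|\mathcal C_j|\le N_j$, where $N_j$ is the number of antennas. It is natural to ask how far this restriction can be relaxed, either by better strategies or by letting neighbors exchange CSI.

Several CSI patterns have been studied since. In active-passive zero-forcing, a fully informed group cancels the interference from uninformed antennas [4], [5]. For two multi-antenna terminals, [6] gives outer bounds when each transmit antenna has either perfect global CSI or finite-precision CSI. Distance-based CSI allocations that preserve the generalized degrees of freedom are given in [7]. Team MMSE precoding [8] optimizes a lower bound on the rates under general information constraints, with explicit solutions for no exchange and one-way exchange. To our knowledge, the multiplexing gain has not been determined for general patterns of partial, overlapping views. The difficulty is to exclude cancellation that is spread over many neighborhoods, none of which could zero-force alone.

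The contributions are as follows.

- We prove an algebraic rigidity result. Suppose that generic vectors in $\mathbb C^m$ are placed on the vertices of a graph. A linear dependence whose coefficients are each computed from one neighborhood exists only if the graph has a clique of $m$ vertices (Theorem 1).
- For linear precoding with single-user detection, we find the optimal weighted sum rate to within $O(\log\log P)$, where $P$ is the transmit power. This covers fully connected networks with any exchange pattern, and arbitrarily connected networks without exchange (Theorem 4). In the first case, with full data sharing, all CSI exchange outside one heaviest clique is worth at most one stream.
- Under fading that is independent across slots and base stations, the same conditions decide which sets of terminals can have full multiplexing gain with *arbitrary codes* (Theorems 3 and 4).
- The restriction in [1] can be relaxed to $|\mathcal C_j|\le N_j+1$ when the clusters overlap suitably, and no further (Section VI).

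*Notation:* $\|\cdot\|$ is the Frobenius norm, logarithms have base 2, $\log^+x=\max(\log x,0)$, and $\mathbb N=\{0,1,\dots\}$. The $i$th unit vector is $\mathbf e_i$. Constants may depend on the network, the weights and the fading law, but not on the power or the strategy.

## II. SYSTEM MODEL

There are $K_t$ base stations and a set $\mathcal K$ of $K_r$ single-antenna terminals. $\mathrm{BS}_j$ has $N_j$ antennas, reaches the terminals in $\mathcal C_j$, and holds the data of those in $\mathcal D_j\subseteq\mathcal C_j$. Terminal $k$ is served by $\mathcal S_k=\{j:k\in\mathcal D_j\}\neq\emptyset$. If $\mathrm{BS}_j$ transmits $\mathbf x_j$, terminal $k$ receives

$$y_k=\sum_j\mathbf h_{jk}^H\mathbf x_j+n_k,\qquad n_k\sim\mathcal{CN}(0,1).\tag{1}$$

Let $\mathbf H_j\in\mathbb C^{K_r\times N_j}$ have rows $\mathbf h_{jk}^H$. The rows outside $\mathcal C_j$ are zero, and the remaining entries are called *free*. The fading is *non-degenerate*, meaning that the joint density of all free entries is at most a constant times some i.i.d. complex Gaussian density. This includes Rayleigh and Rician fading with any non-singular covariance. Unequal noise levels and power budgets can be absorbed into the channels.

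The CSI exchange is described by fixed sets $\mathcal E_j\ni j$: $\mathrm{BS}_j$ knows $\mathbf H_l$ perfectly for all $l\in\mathcal E_j$. This relation need not be symmetric. We treat two scenarios, both with arbitrary $\mathcal D_j$ and $N_j$.

- **Scenario A:** the sets $\mathcal E_j$ are arbitrary, and $\mathcal C_j=\mathcal K$.
- **Scenario B:** the sets $\mathcal C_j$ are arbitrary, and $\mathcal E_j=\{j\}$. This is the distributed setting of [1].

The fading assumption enters through the following standard fact.

**Lemma 1.** If $f$ is a rational function of variables with a non-degenerate law, there are $C,\alpha>0$ such that $\Pr\{|f|\ge\tau\}\le C\tau^{-\alpha}$ for all $\tau>0$. In particular, $\mathbb E\log(1+|f|)<\infty$.

*Proof:* It suffices to consider Gaussian variables. Write $f=p/q$. If $|f|\ge\tau$, then $|p|^2\ge\tau$ or $|q|^2\le1/\tau$. Markov's inequality bounds the first event. For the second, apply to $u=|q|^2$ the Carbery–Wright inequality [9]: a nonzero real polynomial $u$ of degree at most $d$ in i.i.d. Gaussians satisfies $\Pr\{|u|\le\epsilon(\mathbb Eu^2)^{1/2}\}=O(d\epsilon^{1/d})$. ∎

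### A. Problem Formulations

A *linear strategy* consists of precoders $\mathbf W_{jk}\in\mathbb C^{N_j\times r}$, for any $r$, that are measurable functions of $(\mathbf H_l)_{l\in\mathcal E_j}$. They vanish for $k\notin\mathcal D_j$, satisfy $\sum_k\|\mathbf W_{jk}\|^2\le P$, and may depend arbitrarily on $P$. Stacking over $j$ gives $\mathbf W_k$ and $\mathbf h_k$. With single-user detection, the rates are

$$R_k=\log\Big(1+\frac{\|\mathbf h_k^H\mathbf W_k\|^2}{1+I_k}\Big),\qquad I_k=\sum_{i\ne k}\|\mathbf h_k^H\mathbf W_i\|^2.\tag{2}$$

The first problem is the weighted sum rate problem of [1] under these information constraints. For weights $\mu_k>0$, find

$$R^*(P)=\sup_{\text{linear strategies}}\ \mathbb E\sum_k\mu_kR_k.\tag{P1}$$

The second problem allows arbitrary codes. Here the matrices $\mathbf H_j$ are also assumed to be independent across $j$ and i.i.d. over slots. The codeword of $\mathrm{BS}_j$ is any function, with average power at most $P$, of its messages and of the entire sequences of $\mathbf H_l$, $l\in\mathcal E_j$. The messages are independent and uniform, and the terminals know all channels. Writing $\bar R_k$ for achievable rates, the problem is:

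$$\text{find all }\mathcal A\subseteq\mathcal K\text{ for which }\bar R_k=(1-o(1))\log P,\ k\in\mathcal A,\text{ are jointly achievable.}\tag{P2}$$

### B. Supportable Sets

A set $\mathcal Q$ of base stations is a *clique* if $\mathcal Q\subseteq\mathcal E_j$ for all $j\in\mathcal Q$. Its weight is $N(\mathcal Q)=\sum_{j\in\mathcal Q}N_j$. Let $\omega_k$ be the largest weight of a clique in $\mathcal S_k$, and call the cliques in $\mathcal S_k$ that attain it *heaviest*. Consider two conditions:

- (i) There are two distinct heaviest cliques.
- (ii) For some heaviest clique $\mathcal Q$, there is $l\in\mathcal S_k\setminus\mathcal Q$ with $l\in\mathcal E_j$ for all $j\in\mathcal Q$.

Define

$$g_k=\begin{cases}\omega_k+1&\text{if (i) or (ii) holds,}\\ \omega_k&\text{otherwise.}\end{cases}\tag{3}$$

For $\mathcal B\subseteq\mathcal K\setminus\{k\}$, put $\mathcal B_j=\mathcal B\cap\mathcal C_j$. We call $\mathcal B$ *nullable for $k$* under the following condition.

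- **Scenario A:** $|\mathcal B|<g_k$.
- **Scenario B:** either some $j\in\mathcal S_k$ has $|\mathcal B_j|<N_j$, or two distinct $j,l\in\mathcal S_k$ have $|\mathcal B_j|=N_j$, $|\mathcal B_l|=N_l$ and $\mathcal B_j\cap\mathcal B_l\ne\emptyset$.

A set $\mathcal A\subseteq\mathcal K$ is *supportable* if $\mathcal A\setminus\{k\}$ is nullable for each $k\in\mathcal A$. We will show that this combinatorial notion governs both (P1) and (P2).

## III. RIGIDITY OF ZERO-FORCING WITH PARTIAL CSI

This section proves that exact zero-forcing is impossible on a set that is not nullable. No regularity is assumed of the beamformers.

Fix $k$ and $\mathcal B\not\ni k$. Let $m=|\mathcal B|$, and let $\mathbf G_j\in\mathbb C^{m\times N_j}$ consist of the rows $\mathcal B$ of $\mathbf H_j$. Give each $j\in\mathcal S_k$ a sequence of samples $\mathbf G_j(0),\mathbf G_j(1),\dots$. The samples are *generic* if all their free entries are algebraically independent over $\mathbb Q$ and each sequence is dense among the matrices with its zero pattern. Independent Gaussian samples are generic almost surely.

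Zero-forcing for every combination of samples is the linear system

$$\sum_{j\in\mathcal S_k}\mathbf G_j(s_j)\,\mathbf x_j(s)=\mathbf 0,\qquad s\in\mathbb N^{\mathcal S_k},\tag{4}$$

where $\mathbf x_j(s)$ depends only on the coordinates $s_l$ with $l\in\mathcal E_j$. There is one unknown vector for each $j$ and each value of these coordinates.

We use mixed differences, as in the Hoeffding decomposition [10]. For a function $f$ on the grid and an anchor point $a$, let

$$\Delta_l^af(s)=f(s)-f(s|_{s_l=a_l}),\qquad \Delta_{\mathcal J}^a=\prod_{l\in\mathcal J}\Delta_l^a,$$

with $\Delta_\emptyset^a$ the identity. Differences in distinct coordinates commute, and $\Delta_l^a\Delta_l^c=\Delta_l^a$. Hence the statement $\Delta_{\mathcal J}^af\equiv0$ does not depend on $a$. An omitted anchor is $0$. We regard $\mathbf G_j$ as the function $s\mapsto\mathbf G_j(s_j)$. Multiplication by it commutes with $\Delta_l^a$ for $l\ne j$.

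For a set $\mathcal Q$ of base stations, we also need the auxiliary system

$$\sum_{l\in\mathcal Q}\Delta_l(\mathbf G_l\mathbf u_l)(s)=\mathbf 0,\qquad s\in\{1,2,\dots\}^{\mathcal Q}.\tag{5}$$

Here $\mathbf u_l(s)$, for $s\in\mathbb N^{\mathcal Q}$, is zero if $s_i=0$ for some $i\ne l$, and is an unknown otherwise. Then $\Delta_{\mathcal Q\setminus l}\mathbf u_l=\mathbf u_l$, so (5) is equivalent to $\Delta_{\mathcal Q}\sum_l\mathbf G_l\mathbf u_l\equiv\mathbf 0$.

**Lemma 2.** Suppose that (4) or (5) has only the zero solution for generic samples. Then, for some $L\ge1$, its subsystem with all indices at most $L$ has full column rank over the field of rational functions in the free sample entries.

*Proof:* Every scalar unknown is a finite linear combination of the equations. Otherwise, some linear functional on the space of finite linear forms would vanish on all equations but not on that unknown, and its values on the unknowns would be a nonzero solution.

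Choose $L$ so that the subsystem contains such combinations for the finitely many unknowns whose indices all lie in $\{0,1\}$. The coefficients of the system are integer polynomials in the sample entries. By algebraic independence, ranks at the samples equal ranks over the rational function field, so these unknowns lie in the row space over that field. The subsystem is invariant under relabeling the indices $1,\dots,L$ in each coordinate, together with the samples. Hence all its unknowns lie in the row space. ∎

The next lemma is the main step.

**Lemma 3.** Let $N(\mathcal Q)<m$, and let the samples be generic with all entries free. If arbitrary functions $\mathbf x_j:\mathbb N^{\mathcal Q}\to\mathbb C^{N_j}$ satisfy $\Delta_{\mathcal Q}\sum_{j\in\mathcal Q}\mathbf G_j\mathbf x_j\equiv\mathbf 0$, then $\Delta_{\mathcal Q\setminus j}\,\mathbf x_j\equiv\mathbf 0$ for all $j\in\mathcal Q$.

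*Proof:* We use induction on $|\mathcal Q|$, for all $m$ simultaneously. The empty case is vacuous. Fix $j\in\mathcal Q$ and put $\mathcal Q'=\mathcal Q\setminus j$. We will show that each mixed difference of $\mathbf x_j$ over $\mathcal Q'$ is a rational function of $\mathbf G_j$ that has degree $-1$ and no poles.

*Step 1: An injective map.* Since $N(\mathcal Q')<m-N_j$, the induction hypothesis shows that (5), for $\mathcal Q'$ and with $m-N_j$ rows, has only the zero solution. Take $L$ from Lemma 2.

Let $\mathbf T(\boldsymbol\Gamma)$ be the coefficient matrix of (5) for $\mathcal Q'$, truncated at $L$, with arbitrary matrices $\boldsymbol\Gamma_l(i)\in\mathbb C^{m\times N_l}$, $0\le i\le L$, in place of the samples. For $\mathbf X\in\mathbb C^{m\times N_j}$, define the linear map

$$\mathbf M(\mathbf X,\boldsymbol\Gamma):(\boldsymbol\xi,\mathbf u)\mapsto\mathbf X\boldsymbol\xi+\mathbf T(\boldsymbol\Gamma)\mathbf u,\qquad\boldsymbol\xi:\{1,\dots,L\}^{\mathcal Q'}\to\mathbb C^{N_j}.$$

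If $\mathcal Q'=\emptyset$, this is just $\mathbf X$.

The map is injective when $\mathbf X=[\mathbf I\ \mathbf 0]^T$ and $\boldsymbol\Gamma$ is generic: the last $m-N_j$ rows force $\mathbf u=\mathbf 0$, and then $\boldsymbol\xi=\mathbf 0$. Injectivity is a Zariski-open condition, so it holds at some point where

$$[\mathbf X,\ (\boldsymbol\Gamma_l(0))_{l\in\mathcal Q'}]\ \text{ has full column rank.}\tag{6}$$

Multiplying $\mathbf X$ and all $\boldsymbol\Gamma_l(i)$ from the left by one invertible matrix preserves injectivity. This action is transitive on the matrices in (6). Therefore, *whenever (6) holds, $\mathbf M$ is injective for a nonempty Zariski-open set of the remaining matrices $\boldsymbol\Gamma_l(i)$, $i\ge1$.*

*Step 2: Rationality.* Choose any index maps $\iota_l:\{0,\dots,L\}\to\mathbb N$ for $l\in\mathcal Q'$, and write $\iota(s)=(\iota_l(s_l))_l$. Put $\gamma=\iota(0)$ and $\boldsymbol\Gamma_l(i)=\mathbf G_l(\iota_l(i))$. For each value $t$ of coordinate $j$, define

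$$\boldsymbol\xi^t(s)=(\Delta^\gamma_{\mathcal Q'}\mathbf x_j)(t,\iota(s)),\qquad\mathbf u_l^t(s)=(\Delta^\gamma_{\mathcal Q'\setminus l}\mathbf x_l)(t,\iota(s)).$$

The functions $\mathbf u_l^t$ have the zeros required in (5), and

$$\mathbf M(\mathbf G_j(t),\boldsymbol\Gamma)(\boldsymbol\xi^t,\mathbf u^t)=\Big(\Delta^\gamma_{\mathcal Q'}\sum_{l\in\mathcal Q}\mathbf G_l\mathbf x_l\Big)(t,\iota(\cdot)).\tag{7}$$

By the hypothesis of the lemma, the right-hand side does not depend on $t$.

Suppose that $\mathbf M(\mathbf X_0,\boldsymbol\Gamma)$ is injective. Select rows that form a square matrix with nonzero determinant at $\mathbf X_0$. This determinant is a nonzero integer polynomial in $\mathbf X$ and the samples of $\mathcal Q'$. By algebraic independence, it is also nonzero at every $\mathbf X=\mathbf G_j(t)$. Cramer's rule applied to (7) gives

$$\boldsymbol\xi^t=\boldsymbol\phi(\mathbf G_j(t))\quad\text{for all }t,$$

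where $\boldsymbol\phi$ is rational, with a denominator that is nonzero at $\mathbf X_0$ and at all $\mathbf G_j(t)$. Scaling $\mathbf X$ scales exactly the columns of $\mathbf M$ that belong to $\boldsymbol\xi$. Thus $\boldsymbol\phi(\lambda\mathbf X)=\lambda^{-1}\boldsymbol\phi(\mathbf X)$.

*Step 3: Absence of poles.* Fix $a,b\in\mathbb N^{\mathcal Q'}$ and let $\mathbf f(t)=(\Delta^a_{\mathcal Q'}\mathbf x_j)(t,b)$. Call the $2^{|\mathcal Q'|}$ choices of $\gamma$ with $\gamma_l\in\{a_l,b_l\}$ *corners*. For any $c\in\mathbb N^{\mathcal Q'}$, the identity $\Delta^a_{\mathcal Q'}=\Delta^a_{\mathcal Q'}\Delta^c_{\mathcal Q'}$ gives

$$\mathbf f(t)=\sum_\gamma\pm(\Delta^c_{\mathcal Q'}\mathbf x_j)(t,\gamma)=\sum_\gamma\pm(\Delta^\gamma_{\mathcal Q'}\mathbf x_j)(t,c),\tag{8}$$

with signs that do not depend on $t$.

Let $\mathcal U$ be the set of $\mathbf X$ such that $[\mathbf X,(\mathbf G_l(\gamma_l))_{l\in\mathcal Q'}]$ has full column rank for every corner. For one corner, the sample columns are linearly independent. The condition therefore fails exactly when $\mathbf X$, taken modulo their span, is a rank-deficient $(m-N(\mathcal Q'))\times N_j$ matrix. Hence the complement of $\mathcal U$ is an algebraic set of codimension

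$$m-N(\mathcal Q)+1\ge2.$$

Let $\mathbf X_0\in\mathcal U$. For each corner $\gamma$, Step 1 gives a nonempty Zariski-open set of matrices $(\boldsymbol\Gamma_l(i))_{i\ge1}$ that make $\mathbf M(\mathbf X_0,\boldsymbol\Gamma)$ injective when $\boldsymbol\Gamma_l(0)=\mathbf G_l(\gamma_l)$. These finitely many sets have a nonempty open intersection. By density, some samples $\mathbf G_l(\iota_l(i))$, $1\le i\le L$, lie in it.

Apply Step 2 to every corner, and use (8) with $c=\iota(1,\dots,1)$. This gives $\mathbf f(t)=\boldsymbol\Phi(\mathbf G_j(t))$ for all $t$, where $\boldsymbol\Phi$ is rational, is homogeneous of degree $-1$, and has a denominator that is nonzero at $\mathbf X_0$.

Since the samples $\mathbf G_j(t)$ are dense, $\boldsymbol\Phi$ is the same rational function for all $\mathbf X_0\in\mathcal U$. The reduced denominator of each of its entries thus has no zero in $\mathcal U$. A nonconstant polynomial vanishes on a set of codimension one, so these denominators are constant. Hence $\boldsymbol\Phi$ is a polynomial that is homogeneous of degree $-1$, which forces $\boldsymbol\Phi=\mathbf 0$. Thus $\mathbf f\equiv\mathbf 0$ for all $a,b$. ∎

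**Theorem 1.** In Scenario A or B, suppose that $\mathcal B$ is not nullable for $k$. Then (4) has only the zero solution for generic samples. Consequently, for some $L$, the coefficient matrix $\mathbf A$ of (4) truncated at $L$ has a left inverse $\mathbf A^-$ that is rational in the samples.

*Proof:* Consider Scenario A, where $m\ge g_k$, and suppose that a nonzero solution exists. For $\mathcal J\subseteq\mathcal S_k$, let

$$\mathcal Q(\mathcal J)=\{j\in\mathcal J:\Delta_{\mathcal J\setminus j}\mathbf x_j\not\equiv\mathbf 0\}.$$

Every $j\in\mathcal Q(\mathcal J)$ satisfies $\mathcal J\subseteq\mathcal E_j$, since a difference in a coordinate outside $\mathcal E_j$ annihilates $\mathbf x_j$. In particular, $\mathcal Q(\mathcal J)$ is a clique.

Call $\mathcal J$ *active* if $\mathcal Q(\mathcal J)\neq\emptyset$. If $\mathbf x_j\not\equiv\mathbf 0$, then $\{j\}$ is active, so $j$ lies in an inclusion-maximal active set. Let $\mathcal J$ be any maximal active set, put $\mathcal Q=\mathcal Q(\mathcal J)$, and apply $\Delta_{\mathcal J}$ to (4).

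- For $l\notin\mathcal J$, the term is $\mathbf G_l\Delta_{\mathcal J}\mathbf x_l$. It vanishes because $\mathcal J\cup\{l\}$ is not active.
- For $l\in\mathcal J\setminus\mathcal Q$, the term is $\Delta_l(\mathbf G_l\Delta_{\mathcal J\setminus l}\mathbf x_l)=\mathbf 0$.

What remains is

$$\Delta_{\mathcal Q}\sum_{j\in\mathcal Q}\mathbf G_j\,\Delta_{\mathcal J\setminus\mathcal Q}\mathbf x_j\equiv\mathbf 0.$$

If $N(\mathcal Q)<m$, apply Lemma 3 for each value of the coordinates outside $\mathcal Q$. This gives $\Delta_{\mathcal J\setminus j}\mathbf x_j\equiv\mathbf 0$ for $j\in\mathcal Q$, a contradiction. Hence

$$\omega_k\ge N(\mathcal Q)\ge m\ge g_k\ge\omega_k.$$

Equality holds throughout, so both (i) and (ii) fail. The failure of (i) makes $\mathcal Q$ the unique heaviest clique, and the failure of (ii) gives $\mathcal J=\mathcal Q$. Every maximal active set thus equals this one clique, and $\mathbf x_j\equiv\mathbf 0$ outside it. But $[\mathbf G_j(s_j)]_{j\in\mathcal Q}$ is square and invertible, so (4) forces the whole solution to vanish, a contradiction.

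In Scenario B, all $j\in\mathcal S_k$ have $|\mathcal B_j|\ge N_j$. Applying $\Delta_j$ to (4) gives $\Delta_j(\mathbf G_j\mathbf x_j)\equiv\mathbf 0$. If $|\mathcal B_j|>N_j$, Lemma 3 with $\mathcal Q=\{j\}$ and the rows $\mathcal B_j$ gives $\mathbf x_j\equiv\mathbf 0$. The remaining base stations act through invertible square matrices on pairwise disjoint sets of rows, so their unknowns also vanish.

The left inverse exists by Lemma 2. ∎

## IV. LEAKAGE PROPERTIES FROM CHANNEL RESAMPLING

A strategy might cancel interference only approximately, or only for some channel realizations. In this section, the matrix $\mathbf A^-$ is used to rule out both possibilities. Let $\Lambda=(L+1)^{|\mathcal S_k|}$ be the number of points in the truncated grid.

**Theorem 2.** In Scenario A or B, suppose that $\mathcal B$ is not nullable for $k$. There are $C,\alpha>0$ such that, for every linear strategy and every $\epsilon>0$,

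$$\Pr\Big\{\mathbf W_k\ne\mathbf 0,\ \sum_{i\in\mathcal B}\|\mathbf h_i^H\mathbf W_k\|^2\le\epsilon\|\mathbf W_k\|^2\Big\}\le C\epsilon^\alpha.\tag{9}$$

*Proof:* By non-degeneracy, it suffices to treat i.i.d. Gaussian entries. Fix all entries outside $(\mathbf G_j)_{j\in\mathcal S_k}$, and let $p$ be the conditional probability of the event in (9).

Draw $L+1$ independent samples of each $\mathbf G_j$. The event occurs at all $\Lambda$ grid points with probability at least $p^\Lambda$. This is the box argument of Erdős [11]: replacing one coordinate by $L+1$ independent copies raises a conditional probability to the power $L+1$, and Jensen's inequality is applied once per coordinate.

Suppose that the event occurs at all grid points. Arrange the precoders $\mathbf W_{jk}$ used on the grid in a matrix $\mathbf Z\neq\mathbf 0$, with rows indexed like the unknowns of (4). Then $\mathbf{AZ}$ lists the leakage at all grid points, so

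$$\|\mathbf{AZ}\|^2\le\epsilon\sum_s\|\mathbf W_k(s)\|^2\le\epsilon\Lambda\|\mathbf Z\|^2.$$

Since $\mathbf Z=\mathbf A^-\mathbf{AZ}$, it follows that $\|\mathbf A^-\|^2\ge1/(\epsilon\Lambda)$. Lemma 1 now gives $p^\Lambda\le C'\epsilon^{\alpha'}$. These constants depend neither on the strategy nor on the fixed entries. ∎

The same grid also constrains arbitrary codes.

**Theorem 3.** In Scenario A or B, under the assumptions of (P2), suppose that $\mathcal B$ is not nullable for $k$. For $P\ge1$, all achievable rates satisfy

$$\bar R_k\le\Lambda\sum_{i\in\mathcal B}(\log P-\bar R_i)+O(1).\tag{10}$$

*Proof:* Consider a code of length $n$ with messages $M=(M_i)_i$, outputs $Y_i$ and channel sequence $H$. Let $M_{-k}$ denote all messages except $M_k$. The Gaussian entropy bound, the inequality $1+uv\le(1+u)(1+v)$ and Jensen's inequality give $I(M;Y_i|H)\le n\log P+O(n)$. For $i\ne k$, Fano's inequality then yields

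$$I(M_k;Y_i|M_{-k},H)\le I(M;Y_i|H)-I(M_i;Y_i|H)\le n(\log P-\bar R_i)+O(n).\tag{11}$$

Draw $L+1$ independent copies of the entire channel sequence of each $j\in\mathcal S_k$, and one copy for every other base station. Run the code at every grid point $s$, with the same messages and independent noise. Each run has the original distribution. Let $V$ consist of $M_{-k}$ and all channel copies, and let $Y$ collect the outputs $Y_i^s$ for all $i\in\mathcal B$ and all $s$. These outputs are independent given $(M_k,V)$, so

$$I(M_k;Y|V)\le\Lambda\sum_{i\in\mathcal B}I(M_k;Y_i|M_{-k},H).\tag{12}$$

The signals of base stations outside $\mathcal S_k$ are functions of $V$ and can be subtracted. In slot $t$, what remains of $Y$ is $\mathbf A(t)\mathbf z(t)$ plus white noise. Here $\mathbf z(t)$ lists the symbols sent by $\mathcal S_k$ on the grid, and $\mathbf A(t)$ is $\mathbf A$ evaluated at the samples of that slot. This holds because the symbol of $\mathrm{BS}_j$ depends on $s$ only through the coordinates in $\mathcal E_j$.

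Applying $\mathbf A^-(t)$ recovers $\mathbf z(t)$ up to noise. Thus $(Y,V)$ determines slot $t$ of $Y_k^0$, the output of terminal $k$ at grid point $0$, up to a Gaussian error of conditional variance at most $1+\|\mathbf h_k(t)\|^2\|\mathbf A^-(t)\|^2$. Given also $M_k$, only the unit-variance noise of terminal $k$ remains. By Lemma 1,

$$I(M_k;Y_k^0|Y,V)\le n\,\mathbb E\log\big(1+\|\mathbf h_k\|^2\|\mathbf A^-\|^2\big)=O(n).$$

Hence $n\bar R_k\le I(M_k;Y_k^0|V)+o(n)\le I(M_k;Y|V)+O(n)$. Combining this with (11) and (12) proves (10). ∎

## V. LOW-COMPLEXITY BEAMFORMING WITH OPTIMAL MULTIPLEXING GAIN

The bounds above are met by closed-form beamformers. Their ingredients are known: case b) below is active-passive zero-forcing [4], [5], and case c) is a form of interference neutralization [12]. Write $\mathbf G_{\mathcal Q}=[\mathbf G_j]_{j\in\mathcal Q}$, and extend vectors by zeros on unused antennas.

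**Strategy 1.** Given a supportable set $\mathcal A$, take $\mathcal B=\mathcal A\setminus\{k\}$ for each $k\in\mathcal A$. In Scenario A, select $\mathbf w_k$ as follows, where $\mathcal Q$ and $\mathcal Q'$ are heaviest cliques.

- a) If $m<\omega_k$, use a nonzero rational null vector of $\mathbf G_{\mathcal Q}$.
- b) If $m=\omega_k$ and (ii) holds for $\mathcal Q$ and $l$, then $\mathrm{BS}_l$ uses $\mathbf e_1$ and $\mathcal Q$ uses $-\mathbf G_{\mathcal Q}^{-1}\mathbf G_l\mathbf e_1$.
- c) If $m=\omega_k$ and (i) holds, use $\mathbf G_{\mathcal Q}^{-1}\mathbf e_1-\mathbf G_{\mathcal Q'}^{-1}\mathbf e_1$ with $\mathcal Q\ne\mathcal Q'$.

In Scenario B, a serving base station with $|\mathcal B_j|<N_j$ uses a nonzero rational null vector of its own channel. If there is none, the pair $j,l$ in the definition picks a terminal $i\in\mathcal B_j\cap\mathcal B_l$. By inverting their square channel blocks, they produce the gains $+1$ and $-1$ at terminal $i$, and zero elsewhere in $\mathcal B$.

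Finally, for a threshold $\tau$, $\mathrm{BS}_j$ uses $\mathbf W_{jk}=\sqrt{P/K_r}\,\mathbf w_{jk}/\tau$ if its block satisfies $\|\mathbf w_{jk}\|\le\tau$, and zero otherwise.

Every base station can compute its own block, and the power constraints hold. We can now state the main result.

**Theorem 4.** In Scenario A or B, let

$$D=\max\Big\{\sum_{k\in\mathcal A}\mu_k:\ \mathcal A\text{ is supportable}\Big\}.$$

As $P\to\infty$, the optimum of (P1) satisfies

$$D\log P-O(\log\log P)\le R^*(P)\le D\log P+O(1).\tag{13}$$

Under the independence assumptions of (P2), the solutions to (P2) are exactly the supportable sets.

*Proof: Achievability.* In Strategy 1, each $\mathbf w_k$ causes no interference on $\mathcal B$ and is a nonzero rational function of the channel rows $\mathcal B$. In case c), it is nonzero because $\mathcal Q\setminus\mathcal Q'\ne\emptyset$ and no entry of $\mathbf G_{\mathcal Q}^{-1}$ vanishes identically. For $j\in\mathcal S_k$, row $k$ of $\mathbf H_j$ consists of free variables that do not occur in $\mathbf w_k$. Hence $\mathbf h_k^H\mathbf w_k$ is also a nonzero rational function.

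Choose $\tau=(\log P)^{1/\alpha}$, with $\alpha$ valid in Lemma 1 for all entries of all $\mathbf w_k$. With probability $1-O(1/\log P)$, no block is switched off. On that event $I_k=0$ for $k\in\mathcal A$, and

$$R_k\ge\log\frac{P}{K_r\tau^2}-\log^+\frac1{|\mathbf h_k^H\mathbf w_k|^2}.$$

The last term has finite mean by Lemma 1, and $R_k\ge0$ always. Thus $\mathbb ER_k\ge\log P-O(\log\log P)$ for all $k\in\mathcal A$.

*Converse.* Take any linear strategy and put $p_k=\|\mathbf W_k\|^2\le K_tP$. Let $\eta$ be the minimum of $1$ and of all ratios $\sum_{i\in\mathcal B}\|\mathbf h_i^H\mathbf W_k\|^2/p_k$ with $p_k>0$ and $\mathcal B$ not nullable for $k$. Theorem 2 and a union bound give $\Pr\{\eta\le\epsilon\}\le C\epsilon^\alpha$. Hence $\mathbb E\log(1/\eta)=O(1)$, uniformly over strategies.

For a channel realization and a power level $\theta$, define

$$\mathcal A(\theta)=\{k:\ 1+I_k\le\theta<\eta p_k/K_r\}.$$

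This set is supportable. Indeed, if $k\in\mathcal A(\theta)$ and $\mathcal B=\mathcal A(\theta)\setminus\{k\}$ were not nullable for $k$, then

$$\eta p_k\le\sum_{i\in\mathcal B}\|\mathbf h_i^H\mathbf W_k\|^2\le\sum_{i\in\mathcal B}I_i\le K_r\theta<\eta p_k.$$

Moreover, $\mathcal A(\theta)$ is empty unless $1\le\theta\le K_tP$. Integrating $\sum_{k\in\mathcal A(\theta)}\mu_k\le D$ with respect to $\log\theta$ gives

$$\sum_k\mu_k\log^+\frac{\eta p_k}{K_r(1+I_k)}\le D\log(K_tP).\tag{14}$$

From (2) and $1+uv\le\max(1,u)(1+v)$, we have

$$R_k\le\log^+\frac{\eta p_k}{K_r(1+I_k)}+\log\Big(1+\frac{K_r\|\mathbf h_k\|^2}{\eta}\Big).$$

The last term has bounded mean, so (14) proves the upper bound in (13).

*Problem (P2).* Gaussian codebooks achieve the mean rates of Strategy 1, so every supportable set is a solution. If $\mathcal A$ is not supportable, then $\mathcal A\setminus\{k\}$ is not nullable for some $k\in\mathcal A$. By (10), full multiplexing gain on $\mathcal A\setminus\{k\}$ forces $\bar R_k=o(\log P)$. ∎

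The converse for (P1) also tolerates central scheduling. Suppose that a controller sees all channels and broadcasts $b$ bits that select one of $2^b$ linear strategies. The union bound for $\eta$ then gains a factor $2^b$, and the upper bound becomes $D\log P+O(1+b)$. Hence $o(\log P)$ bits of global coordination do not change the multiplexing gain.

## VI. EVALUATION OF COOPERATION STRUCTURES

First consider the distributed setting of [1], which is Scenario B. By Theorem 4, all $K_r$ terminals can have full multiplexing gain if and only if each terminal is served either

- by a base station with $|\mathcal C_j|\le N_j$, or
- by two base stations with $|\mathcal C_j|=N_j+1$ whose sets $\mathcal C_j$ share at least one further terminal.

Base stations with $|\mathcal C_j|\ge N_j+2$ do not help towards this goal, however many there are. For example, [1] evaluates two four-antenna base stations with four terminals. With full data sharing, these base stations can separate five terminals without exchanging CSI, but not six. Sending all CSI in one direction still gives five, while two-way exchange gives eight. The fifth stream relies on phase-coherent cancellation, which [1] avoids for robustness.

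Next consider Scenario A with $N$ antennas per base station, full data sharing, unit weights, $K_t\ge2$ and $K_r\ge K_tN$. Then $D=g_k$, which gives the following values.

| Exchange pattern | Matrices $\mathbf H_l$ known per base station | $D$ |
|---|---|---|
| None | $1$ | $N+1$ |
| One-way chain [8], $\mathcal E_j=\{1,\dots,j\}$ | $(K_t+1)/2$ on average | $N+1$ |
| Complete bipartite, equal halves, $K_t\ge4$ | $K_t/2+1$ | $2N+1$ |
| Adjacent hexagonal cells, at least two triangles | up to $7$ | $3N+1$ |
| Disjoint triples, each member missing only its cyclic successor | $K_t-1$ | $K_tN/3+1$ |
| Full | $K_t$ | $K_tN$ |

The amount of CSI is thus a poor predictor of the multiplexing gain. In the bipartite pattern, every base station knows more than half of all channels, yet the gain does not grow with the network. In the triple pattern, withholding one matrix from each base station removes about two thirds of the gain.

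The theorem also covers iterative backhaul algorithms. After $\rho$ rounds of unlimited messages on an undirected backhaul graph, $\mathcal E_j$ is the ball of radius $\rho$ around $j$. In the setting of the table, no such beamforming algorithm gains more than one stream over ordinary zero-forcing within a largest set of base stations at pairwise distance at most $\rho$.

The results have three limitations.

1. *Finite SNR.* The constants depend on the grid size $L$, for which we give no explicit bound. CSI outside cliques may be valuable at moderate SNR.
2. *Fractional gains with general codes.* The bound (13) does not extend to all codes. Take $K_r$ layers of $K_r$ single-antenna base stations with full data sharing, each knowing its own channels and those of all earlier layers. With unit weights and $K_r\ge2$, this gives $D=2$. However, layer $i$ can transmit phase $i$ of the Maddah-Ali–Tse scheme [13], which needs only the data and the channels of earlier phases. Under i.i.d. Rayleigh fading, that scheme has sum gain $K_r/(1+\frac12+\dots+\frac1{K_r})$.
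3. *Partial connectivity combined with exchange.* This case remains open, and cliques do not govern it. For example, many helpers that know the channels of one base station can each cancel its interference at a different terminal, if each helper reaches only that terminal and the intended one.

## VII. CONCLUSION

The multiplexing gain of linear multicell precoding with single-user detection was determined for fully connected networks with any fixed pattern of CSI exchange, and for arbitrary cooperation clusters without exchange. In the first case, it is set by the heaviest groups of mutually informed serving base stations. In the second, the antenna condition of distributed zero-forcing can be relaxed by exactly one terminal. Under independent fading, the same conditions are necessary for any code to give every terminal in a set full multiplexing gain.

## REFERENCES

[1] E. Björnson, M. Bengtsson, and B. Ottersten, "Optimality properties and low-complexity solutions to coordinated multicell transmission," in *Proc. IEEE GLOBECOM*, 2010.

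[2] E. Björnson, R. Zakhour, D. Gesbert, and B. Ottersten, "Cooperative multicell precoding: Rate region characterization and distributed strategies with instantaneous and statistical CSI," *IEEE Trans. Signal Process.*, vol. 58, no. 8, 2010.

[3] E. Björnson, N. Jaldén, M. Bengtsson, and B. Ottersten, "Optimality properties, distributed strategies, and measurement-based evaluation of coordinated multicell OFDMA transmission," *IEEE Trans. Signal Process.*, 2011, arXiv:1209.2138.

[4] P. de Kerret and D. Gesbert, "Degrees of freedom of the network MIMO channel with distributed CSI," arXiv:1108.3742.

[5] A. Bazco-Nogueras, P. de Kerret, D. Gesbert, and N. Gresset, "On the degrees-of-freedom of the K-user distributed broadcast channel," arXiv:1601.07399.

[6] A. Bazco-Nogueras, A. Davoodi, P. de Kerret, D. Gesbert, N. Gresset, and S. Jafar, "DoF region of the decentralized MIMO broadcast channel—How many informed antennas do we need?" arXiv:2001.04358.

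[7] P. de Kerret and D. Gesbert, "Spatial CSIT allocation policies for network MIMO channels," arXiv:1302.5376.

[8] L. Miretti, E. Björnson, and D. Gesbert, "Team MMSE precoding with applications to cell-free massive MIMO," arXiv:2104.15027.

[9] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.

[10] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, vol. 19, 1948.

[11] P. Erdős, "On extremal problems of graphs and generalized graphs," *Israel J. Math.*, vol. 2, 1964.

[12] S. Mohajer, S. Diggavi, C. Fragouli, and D. Tse, "Approximate capacity of a class of Gaussian interference-relay networks," *IEEE Trans. Inf. Theory*, vol. 57, no. 5, 2011.

[13] M. A. Maddah-Ali and D. Tse, "Completely stale transmitter channel state information is still very useful," *IEEE Trans. Inf. Theory*, vol. 58, no. 7, 2012.
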